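# Robust solutions of quadratic optimization with many interval parameters: pairs of parameters decide

Claude

*Autonomous unpublished manuscript*

**Abstract** We study non-convex quadratic problems whose single constraint depends affinely on any number of independent interval parameters. Jeyakumar and Li characterized robust global solutions for one parameter, under a convexity assumption, by optimality conditions at a single scenario. We determine exactly which uncertainty structures admit such a characterization. The data range over a space of symmetric matrices containing the identity and every symmetric matrix whose range lies in the range of one of the perturbation directions. We prove that the characterization holds for all data satisfying a necessary planar convexity condition if and only if it holds for each pair of parameters, and we identify the only obstruction. The convexity condition is automatic for homogeneous problems with a bounded robust feasible set or a definite objective. For entrywise uncertainty with a prescribed sparsity graph, the obstruction is a diamond minor in which two uncertain edges are disjoint. In particular, all entries of the pattern may be uncertain exactly when the graph is a cactus. Non-homogeneous problems are treated under Slater's condition.

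**Keywords** Robust optimization · Interval uncertainty · Theorems of the alternative · Global optimality conditions · Helly-type theorem · Graph minors

**Mathematics Subject Classification** 90C20 · 90C26 · 90C46 · 05C83

## 1 Introduction

We are concerned with the model problem

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^TAx\quad\text{s.t.}\quad \tfrac12x^TBx\le\beta, \tag{HP}
$$

where $A$ and $B$ are symmetric, $\beta>0$, and $B$ is only known to lie in the set

$$
\mathcal V=\Big\{B(\mu)=B_0+\sum_{j=1}^k\mu_jD_j:\ \mu\in[-1,1]^k\Big\}. \tag{1.1}
$$

We call the matrices $D_j$ *directions* and the matrices $B(\mu)$ *scenarios*. As usual in robust optimization [5], a point is *robust feasible* if it satisfies the constraint in every scenario. A *robust solution* is a global minimizer among such points.

For $k=1$, Jeyakumar and Li [11, Theorems 3.1 and 4.1] proved a theorem of the alternative and deduced that robust solutions are characterized by first-order, complementarity and second-order conditions at one scenario. They assumed that the joint range of three quadratic forms is convex. Their approach was taken up in [4]. In [7,8], two parameters and two-sided constraints are treated under convexity assumptions on sets of higher dimension. Hoang and Nguyen [10] recently characterized convexity of the upper image of three forms, which is the setting of one parameter.

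With $k$ parameters, the robust constraint consists of $2^k$ quadratic inequalities. The closest results that apply to such systems concern rank-one generated cones. Argue, Kılınç-Karzan and Wang [1] characterized these cones for two inequalities and gave sufficient conditions for more; see also [2]. Those results take no account of sparsity. For sparse problems, sufficient conditions for exact semidefinite relaxation are based on sign patterns [17], forests [3], or certificates on cliques [12]. A one-sided relative of our question, the equality of two cones of sparse copositive matrices, is studied in [16].

Our aim is a necessary and sufficient condition on the structure of the uncertainty. To see what is at stake, suppose that $A$ and $B$ couple only neighbours on a cycle of length $n\ge4$, that each of the $2n$ entries of $B$ in this pattern has its own interval, and that the robust feasible set is bounded. We show that every robust solution is certified by one scenario. If one chord is added to the pattern, this fails for some objective, even if the new entry of $B$ is known exactly.

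The paper makes three contributions.

First, we prove a Helly-type theorem (Theorem 3.1). Let the data range over a matrix space that is *admissible*, in the sense described in the abstract. We show that a nonnegative worst-case quadratic form always has a positive semidefinite scenario if and only if this is so for each pair of parameters. Failure is always caused by two directions that *cross* at a rigid matrix of rank two. This yields a robust theorem of the alternative for any number of parameters without a crossing pair, under a planar convexity condition that is also necessary (Theorem 3.2).

Second, we make the criterion explicit. For dense data, it reduces to the two-matrix condition of [1] (Corollary 3.1). For entrywise uncertainty, we classify all sparsity graphs and all sets of uncertain entries by one excluded minor (Theorem 3.3).

Third, we characterize robust solutions when there is no crossing pair and the planar convexity condition holds, assuming also Slater's condition in the non-homogeneous case (Theorems 4.1 and 5.1). We show that neither of the first two conditions can be dropped. Theorems 3.1 and 4.1 of [11] follow by taking $k=1$. Our necessity statements concern structures: a particular problem with a crossing pair may still have a certificate, as in the two-parameter result of [7].

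Section 2 collects definitions and tools. Section 3 contains the main theorem, the theorem of the alternative and the explicit criteria. Sections 4 and 5 treat homogeneous and non-homogeneous problems.

## 2 Preliminaries on quadratic systems

Let $S^n$ be the space of symmetric $n\times n$ matrices, with $\langle M,X\rangle=\operatorname{tr}MX$, and let $S^n_+$ be its positive semidefinite cone. Fix $D_1,\dots,D_k\in S^n$ and put

$$
h(X)=\sum_{j=1}^k|\langle D_j,X\rangle| .
$$

For every $Q\in S^n$, the minimax theorem gives

$$
\max_{\mu\in[-1,1]^k}\lambda_{\min}\Big(Q+\sum_j\mu_jD_j\Big)=\min\{\langle Q,X\rangle+h(X):\ X\succeq0,\ \operatorname{tr}X=1\}. \tag{2.1}
$$

**Definition 2.1** A subspace $L\subseteq S^n$ is *admissible* if it contains $I_n$ and, for each $j$, every symmetric matrix whose range is contained in the range of $D_j$.

The space $S^n$ is admissible. So is the space of matrices with a given sparsity graph, if each $D_j$ is supported on a clique. For a single problem, one may use the smallest admissible space containing $A$ and $B_0$.

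From now on $L$ is admissible and $\pi$ is the orthogonal projection onto $L$.

**Definition 2.2** The family $D_1,\dots,D_k$ is *exact in $L$* if, for every $Q\in L$,

$$
\Big[\,x^TQx+\sum_j|x^TD_jx|\ge0\ \ \forall x\in\mathbb R^n\Big]\ \Longrightarrow\ \Big[\,Q+\sum_j\mu_jD_j\succeq0\ \text{ for some }\mu\in[-1,1]^k\Big].
$$

For $k=1$, exactness is Yuan's lemma [18].

**Definition 2.3** A matrix $X\succeq0$ is *rigid* if no other positive semidefinite matrix has projection $\pi(X)$. The directions $D_i,D_j$ form a *crossing pair in $L$* if there is a rigid matrix $X=PP^T$, with $P\in\mathbb R^{n\times2}$ of rank two, such that $P^TD_iP$ and $P^TD_jP$ have trace zero and are linearly independent.

Thus, on the range of $X$, a crossing pair spans the same space as the forms $u_1^2-u_2^2$ and $u_1u_2$. Rescaling the directions by nonzero factors does not affect this property. For sparsity patterns, rigidity is the unique completability studied in connection with universal rigidity [13].

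We quote two known results.

**Lemma 2.1** (Argue, Kılınç-Karzan and Wang [1, Theorem 3]) *Let $M_1,M_2\in S^n$. All extreme rays of $\{X\succeq0:\langle M_1,X\rangle\ge0,\ \langle M_2,X\rangle\ge0\}$ have rank one if and only if at least one of the following holds:*

(a) *$\gamma_1M_1+\gamma_2M_2\succeq0$ for some $(\gamma_1,\gamma_2)\in\mathbb R^2\setminus\{0\}$;*

(b) *$x^TM_1x=(c^Tx)(a^Tx)$ and $x^TM_2x=(c^Tx)(b^Tx)$ for all $x$, for some $a,b,c\in\mathbb R^n$.*

**Lemma 2.2** (Polyak [15, Theorem 2.1]) *If $n\ge3$ and some linear combination of $M_1,M_2,M_3\in S^n$ is positive definite, then $\{(x^TM_1x,x^TM_2x,x^TM_3x):x\in\mathbb R^n\}$ is convex.*

Let $C=\pi(S^n_+)$. Since $\pi$ preserves the trace, $C$ has a compact base, so it is a closed pointed cone. Points of the form $\pi(xx^T)$ are called *elementary*. For $\sigma\in\{-1,1\}^k$, define the *cell*

$$
C_\sigma=\{Y\in C:\ \sigma_j\langle D_j,Y\rangle\ge0,\ j=1,\dots,k\}.
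$$

**Lemma 2.3** *The family is exact in $L$ if and only if every point of every cell is a sum of elementary points of that cell. Equivalently, every extreme ray of every cell is spanned by an elementary point.*

*Proof* The last two properties are equivalent because cells are closed pointed cones.

Suppose they hold, and let $Q$ satisfy the premise of Definition 2.2. The function $\langle Q,Y\rangle+h(Y)$ is linear on each cell and nonnegative at elementary points. It is therefore nonnegative on $C$, and (2.1) gives exactness.

Conversely, suppose the family is exact. Let $K\subseteq L\times\mathbb R$ be the convex cone generated by $(0,1)$ and the points $(\pi(xx^T),h(xx^T))$ with $\|x\|=1$. These generators form a compact set on which $(Y,s)\mapsto\operatorname{tr}Y+s$ is positive, so $K$ is closed.

If $Y\in C$ and $(Y,h(Y))\notin K$, separation gives $Q\in L$ and $\tau\ge0$ with

$$
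x^TQx+\tau h(xx^T)\ge0\quad\forall x,\qquad \langle Q,Y\rangle+\tau h(Y)<0 .
$$

There is $\mu\in[-1,1]^k$ with $Q+\tau\sum_j\mu_jD_j\succeq0$. This is trivial if $\tau=0$ and follows from exactness otherwise. Pairing this matrix with $Y$ contradicts the strict inequality.

Hence each $Y\in C$ is a sum of elementary points $Y_s$ with $\sum_sh(Y_s)\le h(Y)$. The triangle inequality forces $\sum_s|\langle D_j,Y_s\rangle|=|\langle D_j,Y\rangle|$ for every $j$. So the $Y_s$ belong to every cell that contains $Y$. □

## 3 Robust solvability with many parameters

We begin with the main theorem. The first step of its harder implication is the usual perturbation argument at an extreme ray [1,14]. The key step is that admissibility then forces the entire face to come from one plane.

**Theorem 3.1** (Pairs of Parameters Decide) *Let $L$ be admissible for $D_1,\dots,D_k$. The following statements are equivalent:*

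(1) *The family is exact in $L$.*

(2) *Every subfamily with at most two members is exact in $L$.*

(3) *The family has no crossing pair in $L$.*

*Proof* The space $L$ is admissible for every subfamily, and (3) is a condition on pairs. So it suffices to prove that (1) and (3) are equivalent.

[(1) ⇒ (3).] Suppose that $D_i,D_j$ cross at the rigid matrix $X=PP^T$. By Lemma 2.3, $\pi(X)=\sum_s\pi(x_sx_s^T)$ with all terms in one cell. Since $\langle D_i,X\rangle=\langle D_j,X\rangle=0$, we have $x_s^TD_ix_s=x_s^TD_jx_s=0$ for every $s$.

Rigidity gives $X=\sum_sx_sx_s^T$, so $x_s=Pu_s$ with $u_s\in\mathbb R^2$. Then $u_s$ is a zero of every binary form of trace zero, and hence $u_s=0$. This contradicts $X\ne0$.

[(3) ⇒ (1).] Suppose the family is not exact. Pass to a minimal subfamily that is not exact, and call it $D_1,\dots,D_k$ again. The empty family is exact, so $k\ge1$. By Lemma 2.3, some cell $C_\sigma$ has an extreme ray spanned by a point $Y$ that is not elementary. We shall find a crossing pair.

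[Decompositions of $Y$.] If $\langle D_j,Y\rangle\ne0$ for some $j$, then $Y$ remains extreme when the $j$th inequality is removed. This contradicts minimality. So $\langle D_j,Y\rangle=0$ for all $j$. Consider the subspace

$$
T=\{Z\in L:\ Y\pm\varepsilon Z\in C\text{ for some }\varepsilon>0\}.
$$

Since $Y$ is extreme,

$$
\{Z\in T:\ \langle D_j,Z\rangle=0,\ j=1,\dots,k\}=\mathbb RY. \tag{3.1}
$$

In particular, $\dim T\le k+1$.

Fix $j$. The family without $D_j$ is exact, so $Y$ is a sum of elementary points orthogonal to all $D_i$ with $i\ne j$. These points belong to $T$. By (3.1), they lie in a subspace of dimension at most two. Carathéodory's theorem for cones therefore gives $u_j,w_j\in\mathbb R^n$ with

$$
Y=\pi(u_ju_j^T)+\pi(w_jw_j^T),\qquad u_j^TD_iu_j=w_j^TD_iw_j=0\quad(i\ne j).
$$

Neither summand is a multiple of $Y$, because $Y$ is not elementary. So (3.1) yields

$$
u_j^TD_ju_j=-w_j^TD_jw_j\ne0. \tag{3.2}
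$$

It follows that $Y,\pi(u_1u_1^T),\dots,\pi(u_ku_k^T)$ are linearly independent. They form a basis of $T$. Put $P_j=[\,u_j\ \ w_j\,]$.

[A common quadratic form.] Let $\Pi_i$ be the orthogonal projector onto the range of $D_i$. By admissibility, $\Pi_iS\Pi_i\in L$ for all $S\in S^n$. So $\Pi_iX\Pi_i$ depends only on $\pi(X)$. Denote by $W_i$ its value when $\pi(X)=Y$. Then

$$
W_i=(\Pi_iP_j)(\Pi_iP_j)^T\quad\text{for all }i,j .
$$

By (3.2), the matrix $P_i^TD_iP_i=(\Pi_iP_i)^TD_i(\Pi_iP_i)$ has negative determinant. Hence $W_i$ has rank two, and so does every $\Pi_iP_j$.

Let $M_i$ be the Moore–Penrose inverse of $W_i$. Its range lies in that of $D_i$, so $M_i\in L$. Moreover,

$$
P_j^TM_iP_j=(\Pi_iP_j)^TM_i(\Pi_iP_j)=I_2\quad\text{for all }i,j. \tag{3.3}
$$

Thus $\langle M_i,Y\rangle=2$ and $\langle M_i,\pi(u_ju_j^T)\rangle=1$ for all $i,j$. Consequently, $M_1,\dots,M_k$ define the same linear functional on $T$.

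[Rigidity.] Choose $\overline X$ of maximal rank among the matrices $X\succeq0$ with $\pi(X)=Y$, and let $U$ be its range. By averaging, $U$ contains the range of every such $X$. Also $\Pi_iU=\operatorname{range}W_i$.

For $x\in U$ we have $\overline X\pm\varepsilon xx^T\succeq0$ for small $\varepsilon$, so $\pi(xx^T)\in T$. Therefore

$$
x^TM_ix=x^TM_1x\qquad(x\in U,\ i=1,\dots,k).
$$

Suppose that $x\in U$ and $\Pi_1x=0$. Then $x^TM_ix=0$ for all $i$. Since $M_i$ is positive definite on $\Pi_iU$, we get $\Pi_ix=0$, and hence $x^TD_ix=0$, for all $i$. By (3.1), $\pi(xx^T)$ is a multiple of $Y$. As $Y$ is not elementary and $\pi$ preserves the trace, $x=0$.

So $\Pi_1$ is injective on $U$. A symmetric matrix $X$ with range in $U$ is therefore determined by $\Pi_1X\Pi_1$. It follows that $P_1P_1^T$ is the only positive semidefinite matrix with projection $Y$. It is rigid and has rank two.

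[Crossing.] Each matrix $P_1^TD_iP_1$ has trace $\langle D_i,Y\rangle=0$. If no two of them were linearly independent, there would be a nonzero $S\in S^2$ of trace zero orthogonal to all of them. The point $\pi(P_1SP_1^T)$ lies in $T$, so by (3.1) it equals $cY$ for some $c$.

Pairing with $M_1$ and using (3.3) gives $2c=\operatorname{tr}S=0$. Then, for small $\varepsilon>0$, the matrix $P_1(I_2+\varepsilon S)P_1^T$ is a second positive semidefinite matrix with projection $Y$. This contradicts rigidity. So two of the directions form a crossing pair. □

The next example shows that it is not enough for $L$ to contain the identity and the directions.

**Example 3.1** On $\mathbb R^4$, let $D_1,D_2,D_3$ be the matrices of the forms

$$
s_1=x_1^2+x_2^2-x_3^2-x_4^2,\qquad s_2=2(x_1x_3+x_2x_4),\qquad s_3=2(x_2x_3-x_1x_4),
$$

and let $L=\operatorname{span}\{I_4,D_1,D_2,D_3\}$. The Hopf map $s=(s_1,s_2,s_3)$ sends the unit sphere onto the unit sphere of $\mathbb R^3$. So $-\|x\|^2+\sum_j|s_j(x)|\ge0$, whereas every matrix $-I_4+\sum_j\mu_jD_j$ has negative trace. The triple is not exact.

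For $q\in\mathbb R^3$, however, the minimum of $q^Ts+|s_1|+|s_2|$ over the unit ball is attained on the sphere. This follows from homogeneity if the minimum is negative. Otherwise $q_3=0$, and the minimum is attained at $(0,0,1)$. By (2.1), the pair $D_1,D_2$ is exact in $L$. The same argument applies to the other pairs.

We now turn to the theorem of the alternative. For $A\in S^n$ and $\mathcal V$ as in (1.1), put

$$
f(x)=\tfrac12x^TAx,\qquad g(x)=\max_{B\in\mathcal V}\tfrac12x^TBx=\tfrac12\Big(x^TB_0x+\sum_j|x^TD_jx|\Big),
$$

$$
\Omega(A,\mathcal V)=\{(f(x),g(x)):x\in\mathbb R^n\}+\operatorname{int}\mathbb R^2_+ .
$$

This planar set appears in the proof of [11, Theorem 3.1]. The first assertion below is an elementary planar analogue of [10, Theorem 2].

**Proposition 3.1** *The set $\Omega=\Omega(A,\mathcal V)$ is convex if and only if one of the following holds:*

(a) *$f(x)<0$ and $g(x)<0$ for some $x$;*

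(b) *$\lambda_1f+\lambda_2g\ge0$ on $\mathbb R^n$ for some $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{0\}$.*

*Moreover, $\Omega$ is convex in each of these cases:*

(c) *$\gamma_1f+\gamma_2g>0$ on $\mathbb R^n\setminus\{0\}$ for some $\gamma_1,\gamma_2\in\mathbb R$;*

(d) *$k=1$ and $\mathcal R=\{(x^TAx,x^TB(-1)x,x^TB(1)x):x\in\mathbb R^n\}$ is convex.*

*Proof* A connected cone contained in an open half-plane bounded by a line through the origin is a convex sector. The cone $\Omega$ is connected, since each of its points can be moved in the direction $(1,1)$ into the positive quadrant.

Under (a), $\Omega=\mathbb R^2$. Under (b), $\Omega$ lies in an open half-plane and so is convex. Conversely, if $\Omega$ is convex and (a) fails, then $0\notin\Omega$, and separation gives (b).

Under (c), $\{(f(x),g(x)):x\ne0\}$ is a connected cone in an open half-plane; for $n=1$ it is a ray. So it is convex, and hence so is $\Omega$. Under (d), use $\Omega=\{(u,v):(2u,2v,2v)\in\mathcal R+\operatorname{int}\mathbb R^3_+\}$. □

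**Theorem 3.2** (Robust Alternative) *Let $L$ be admissible. For $A,B_0\in L$ and $\alpha,\beta\in\mathbb R$, consider the statements:*

(1) *There is $x\in\mathbb R^n$ with $\frac12x^TAx<\alpha$ and $\frac12x^TB(\mu)x<\beta$ for all $\mu\in[-1,1]^k$.*

(2) *There are $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{0\}$ and $\mu\in[-1,1]^k$ with*

$$
\lambda_1\big(\tfrac12x^TAx-\alpha\big)+\lambda_2\big(\tfrac12x^TB(\mu)x-\beta\big)\ge0\quad\forall x\in\mathbb R^n .
$$

*If there is no crossing pair in $L$, then exactly one of (1) and (2) holds for every $(\alpha,\beta)$ if and only if $\Omega(A,\mathcal V)$ is convex.*

*If there is a crossing pair in $L$, then both statements fail for some $A,B_0\in L$ and $\alpha,\beta$, with $A\prec0$, all scenarios positive definite and $\Omega(A,\mathcal V)$ convex.*

*Proof* Statements (1) and (2) exclude each other. By homogeneity, the inequality in (2) means that

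$$
\lambda_1A+\lambda_2B(\mu)\succeq0\quad\text{and}\quad\lambda_1\alpha+\lambda_2\beta\le0. \tag{3.4}
$$

[No crossing pair.] Suppose that $\Omega$ is convex and (1) fails. Separating $(\alpha,\beta)$ from $\Omega$ gives $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{0\}$ with $\lambda_1(f-\alpha)+\lambda_2(g-\beta)\ge0$. By homogeneity, $\lambda_1f+\lambda_2g\ge0$ and $\lambda_1\alpha+\lambda_2\beta\le0$.

If $\lambda_2=0$, every $\mu$ satisfies (3.4). Otherwise, Theorem 3.1 applied to $Q=(\lambda_1/\lambda_2)A+B_0$ supplies such a $\mu$.

Conversely, the alternative for $\alpha=\beta=0$ implies (a) or (b) of Proposition 3.1. So $\Omega$ is convex.

[A crossing pair.] By Theorem 3.1, some $Q\in L$ violates the implication in Definition 2.2. Take $B_0=tI_n$ and $A=Q-B_0$, with $t$ so large that $A\prec0$ and all scenarios are positive definite. Take $\alpha=-1$ and $\beta=1$.

Since $f+g\ge0$, the set $\Omega$ is convex and (1) fails. If (3.4) held, then $\lambda_1\ge\lambda_2$, so $\lambda_1>0$ and

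$$
\lambda_1\Big(Q+\sum_j\mu_jD_j\Big)=\lambda_1(A+B(\mu))\succeq\lambda_1A+\lambda_2B(\mu)\succeq0 .
$$

This contradicts the choice of $Q$. □

The uncertainty set $\{B_1+\mu B_2:\mu\in[\mu_1,\mu_2]\}$ of [11] has the form (1.1) with $k=1$, so it has no crossing pair. With $L=S^n$ and Proposition 3.1(d), we recover [11, Theorem 3.1].

We next give explicit criteria, beginning with dense data.

**Corollary 3.1** (Dense Data) *There is no crossing pair in $S^n$ if and only if every two directions have a nontrivial positive semidefinite linear combination or, as quadratic forms, have a common linear factor.*

*Proof* For $L=S^n$, the cells of a pair are the cones of Lemma 2.1 with $M_1=\pm D_i$ and $M_2=\pm D_j$. The conditions of that lemma do not depend on the signs. Apply Lemma 2.3 and Theorem 3.1. □

Sufficient conditions in [1, Section 3] cover families in which all pairs are of the first kind, or all members share one factor. In Corollary 3.1, the kind of relation and the factor may vary from pair to pair.

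Sparsity permits families that violate this condition. Let $G=(N,E)$ be a simple graph on $N=\{1,\dots,n\}$, and let

$$
S_G=\{M\in S^n:\ M_{ij}=0\text{ whenever }i\ne j\text{ and }ij\notin E\}.
$$

Let $F\subseteq E$ be the set of *uncertain edges*. An *entrywise family* for $(G,F)$ consists of one positive multiple of $e_ie_j^T+e_je_i^T$ for each $ij\in F$, together with positive multiples of any of the matrices $e_ie_i^T$. The space $S_G$ is admissible for such a family.

Two disjoint edges $ab$ and $cd$ *span a diamond* if there are pairwise disjoint connected vertex sets $N_a\ni a$, $N_b\ni b$, $N_c\ni c$, $N_d\ni d$ such that at least three of the four pairs

$$
(N_a,N_c),\quad(N_a,N_d),\quad(N_b,N_c),\quad(N_b,N_d)
$$

are joined by an edge. In other words, $ab$ and $cd$ are disjoint edges of a diamond minor of $G$, where the diamond is $K_4$ minus an edge.

**Theorem 3.3** (Entrywise Uncertainty) *For an entrywise family for $(G,F)$, the following statements are equivalent:*

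(1) *There is no crossing pair in $S_G$.*

(2) *No two uncertain edges span a diamond.*

(3) *Any two disjoint uncertain edges on a common cycle can be labelled $ab$ and $cd$ so that $\{a,c\}$ separates $b$ from $d$, and $\{b,d\}$ separates $a$ from $c$.*

*Proof* Write $p_1,\dots,p_n\in\mathbb R^2$ for the rows of $P$. The matrix $PP^T$ is rigid exactly when the following holds: all vectors $q_1,\dots,q_n$, in any Euclidean space, with $\|q_i\|=\|p_i\|$ for $i\in N$ and $q_i^Tq_j=p_i^Tp_j$ for $ij\in E$, have Gram matrix $PP^T$.

A diagonal direction gives a positive multiple of $p_ip_i^T$, which cannot be both nonzero and of trace zero. The edge $ab$ gives a positive multiple of the binary form $(p_a^Tu)(p_b^Tu)$. So a crossing pair consists of two uncertain edges $ab,cd$, with $PP^T$ rigid and

$$
p_a\perp p_b,\qquad p_c\perp p_d,\qquad p_a,p_b,p_c,p_d\ \text{pairwise linearly independent}. \tag{3.5}
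$$

In particular, the two edges are disjoint.

[(1) ⇒ (2).] Suppose that $ab,cd\in F$ span a diamond. Label them so that $(N_a,N_c)$, $(N_a,N_d)$ and $(N_b,N_c)$ are joined by edges. Choose $p_a,p_c$ with $\|p_a\|^2=\|p_c\|^2=2$ and $p_a^Tp_c=1$, and put

$$
p_b=p_a-2p_c,\qquad p_d=p_c-2p_a .
$$

Then (3.5) holds. Set $p_i=p_v$ for $i\in N_v$, $v\in\{a,b,c,d\}$, and $p_i=0$ for all other $i$.

Let $q_1,\dots,q_n$ have the same lengths and the same inner products on edges. They vanish outside the four sets. They are constant on each set, because the set is connected and $\|q_i-q_j\|=0$ along its edges.

The Gram matrices of $q_a,q_b,q_c$ and of $q_a,q_c,q_d$ are then prescribed. This forces $q_b=q_a-2q_c$ and $q_d=q_c-2q_a$. So the whole Gram matrix is $PP^T$, and the two edges form a crossing pair.

[(2) ⇒ (3).] Label the edges so that the common cycle consists of $ab$, a path $\Gamma_1$ from $b$ to $c$, the edge $cd$, and a path $\Gamma_2$ from $d$ to $a$.

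Suppose some path from $a$ to $c$ avoids $b$ and $d$. It has a subpath $\Gamma$ from $\Gamma_2-d$ to $\Gamma_1-b$ whose interior avoids the cycle. Take $N_b=\{b\}$, $N_d=\{d\}$ and $N_c=\Gamma_1-b$. Let $N_a$ consist of $\Gamma_2-d$ and the interior of $\Gamma$. These sets show that the edges span a diamond, contrary to (2). By symmetry, no path from $b$ to $d$ avoids $a$ and $c$.

[(3) ⇒ (1).] Suppose that (3.5) holds for $ab,cd\in F$. We show that $PP^T$ is not rigid.

If no cycle contains both edges, they lie in different blocks. Then $G$ is the union of subgraphs $G_1\ni ab$ and $G_2\ni cd$ having at most one vertex in common. Apply to the vectors of $G_2$ a reflection $R$ of the plane that fixes the vector at the common vertex, if there is one.

This preserves lengths and inner products on edges. If it preserved the whole Gram matrix, then, since $p_a,p_b$ span the plane, $Rp_c=p_c$ and $Rp_d=p_d$. This is impossible for a reflection.

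If a cycle contains both edges, use the labelling in (3). Neither $ac$ nor $bd$ is an edge. Each component of $G-\{a,b,c,d\}$ has all its neighbours in one of the pairs $\{a,b\}$, $\{b,c\}$, $\{c,d\}$, $\{d,a\}$. In $\mathbb R^2\times\mathbb R^2$, put

$$
q_a=(p_a,0),\qquad q_d=(p_d,0),\qquad q_b=(0,p_b),\qquad q_c=(0,p_c).
$$

By (3.5), each of the four pairs keeps its Gram matrix. So for each pair there is a linear isometry $\mathbb R^2\to\mathbb R^4$ taking its two $p$-vectors to its two $q$-vectors.

Assign each component to a pair containing its neighbours, and apply the corresponding isometry to its vectors. All lengths and all inner products on edges are preserved. The new Gram matrix has rank four, so $PP^T$ is not rigid. □

Condition (3) can be checked by connectivity tests. Recall that a *cactus*, not necessarily connected, is a graph in which each edge lies on at most one cycle.

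**Corollary 3.2** *If $F=E$, there is no crossing pair in $S_G$ if and only if $G$ is a cactus. If $G$ is complete, there is no crossing pair if and only if $F$ is contained in a star or a triangle.*

*Proof* A cactus has no diamond minor. Any other graph contains three internally disjoint paths $\Gamma_1,\Gamma_2,\Gamma_3$ between two vertices $a$ and $c$, where $\Gamma_1,\Gamma_2$ have interior vertices. Let $ab$ be the first edge of $\Gamma_1$ and $dc$ the last edge of $\Gamma_2$. Take the interiors of $\Gamma_1,\Gamma_2$ as $N_b,N_d$, and take $N_c=\{c\}$ and $N_a=\Gamma_3-c$. Then $ab$ and $cd$ span a diamond.

In a complete graph, any two disjoint edges span a diamond. A set of pairwise intersecting edges is contained in a star or a triangle. □

## 4 Homogeneous problems under interval uncertainty

We return to (HP), with $\beta>0$ and $\mathcal V$ given by (1.1). The optimality conditions at a point $\overline x$ require $\lambda\ge0$ and $\mu\in[-1,1]^k$ such that

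$$
\begin{cases}
(A+\lambda B(\mu))\overline x=0 & \text{(first order)},\\
\lambda\big(\tfrac12\overline x^TB(\mu)\overline x-\beta\big)=0 & \text{(complementarity)},\\
A+\lambda B(\mu)\succeq0 & \text{(second order)}.
\end{cases} \tag{4.1}
$$

**Theorem 4.1** (Characterization of Robust Solutions) *Let $L$ be admissible and let $B_0\in L$.*

(a) *Suppose there is no crossing pair in $L$, and let $A\in L$. A robust feasible point $\overline x$ satisfies (4.1) if and only if it is a robust solution and $\Omega(A,\mathcal V)$ is convex.*

(b) *Suppose there is a crossing pair in $L$ and the robust feasible set is bounded. Then there is $A\in L$ such that $\Omega(A,\mathcal V)$ is convex, robust solutions exist, and none of them satisfies (4.1).*

*Proof* [Necessity of (4.1).] Let $\overline x$ be a robust solution and let $\Omega$ be convex. Statement (1) of Theorem 3.2 fails for $\alpha=f(\overline x)$, so statement (2) holds. Taking $x=0$ and using $\beta>0$ shows that $\lambda_1>0$. With $\lambda=\lambda_2/\lambda_1$,

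$$
\ell(x)=f(x)-f(\overline x)+\lambda\big(\tfrac12x^TB(\mu)x-\beta\big)\ge0\quad\forall x .
$$

Feasibility gives $\ell(\overline x)\le0$. So $\ell(\overline x)=0$ and $\overline x$ minimizes $\ell$. This yields (4.1).

[Sufficiency of (4.1).] The second-order condition gives $f+\lambda g\ge0$, so $\Omega$ is convex by Proposition 3.1. The other two conditions give $f(\overline x)=-\lambda\beta$. For every robust feasible $x$, we therefore have $f(x)\ge-\lambda g(x)\ge f(\overline x)$.

[Part (b).] By Theorem 3.1, there is $Q\in L$ such that

$$
p(x)=x^TQx+\sum_j|x^TD_jx|\ge0\quad\forall x,
$$

but no matrix $Q+\sum_j\mu_jD_j$ with $\mu\in[-1,1]^k$ is positive semidefinite. Subtracting a nonnegative multiple of $I_n$ from $Q$, we may keep both properties and arrange that $p(\overline x)=0$ for some $\overline x\ne0$. Boundedness gives $g(\overline x)>0$, so we can scale $\overline x$ to have $g(\overline x)=\beta$.

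Put $A=Q-B_0$. Then $f+g=p/2\ge0$. Thus $\Omega$ is convex, $\overline x$ is a robust solution, and the optimal value is $-\beta$. If any robust solution satisfied (4.1), its value would be $-\lambda\beta$. Hence $\lambda=1$ and $Q+\sum_j\mu_jD_j\succeq0$, a contradiction. □

By Proposition 3.1(c), part (a) needs no convexity assumption when $A$ is definite, and in particular for strictly concave minimization. The same is true when the robust feasible set is bounded, since then $g>0$ away from the origin. Combining this with Theorem 3.3 gives a complete answer for interval matrices.

**Corollary 4.1** (Sparse Interval Matrices) *Let $\mathcal V$ be given by $B_0\in S_G$ and an entrywise family for $(G,F)$. Suppose that the robust feasible set is bounded. Then (4.1) characterizes the robust solutions among the robust feasible points, for every $A\in S_G$, if and only if no two uncertain edges span a diamond. When $F=E$, this means that $G$ is a cactus.*

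The answer depends neither on the nominal matrix nor on the positive widths of the intervals.

**Remark 4.1** Suppose there is no crossing pair in $L$, $A,B_0\in L$, and the robust feasible set is bounded. Then the robust optimal value equals

$$
\max\Big\{-\lambda\beta:\ A+\lambda B_0+\sum_jy_jD_j\succeq0,\ \ \lambda\ge0,\ \ |y_j|\le\lambda\Big\}.
$$

Indeed, each feasible pair gives $f+\lambda g\ge0$ and hence a lower bound, and (4.1) gives equality with $y=\lambda\mu$. Thus $2^k$ quadratic constraints are replaced by one semidefinite program in $k+1$ variables. The search for a positive semidefinite scenario is known to be a semidefinite program [9]; Theorem 3.1 says when that search loses nothing.

## 5 Non-homogeneous problems under interval uncertainty

Consider now

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^TAx+a^Tx\quad\text{s.t.}\quad\tfrac12x^TB(\mu)x+b(\mu)^Tx+\beta(\mu)\le0\quad\forall\mu\in[-1,1]^k, \tag{QP}
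$$

where

$$
H(\mu)=\begin{pmatrix}B(\mu)&b(\mu)\\ b(\mu)^T&2\beta(\mu)\end{pmatrix}=H_0+\sum_{j=1}^k\mu_jD_j\in S^{n+1}.
$$

Slater's condition means that some $x_0$ satisfies the constraint strictly for all $\mu$. Given $\overline x$, put

$$
\widehat A=\begin{pmatrix}A&a\\ a^T&2\alpha\end{pmatrix},\qquad \alpha=-\tfrac12\overline x^TA\overline x-a^T\overline x .
$$

We call (QP) *regular at $\overline x$* if $\Omega(\widehat A,\{H(\mu):\mu\in[-1,1]^k\})$ is convex. For $k=1$, this follows from convexity of the joint range of $\widehat A,H(-1),H(1)$, by Proposition 3.1(d).

The optimality conditions require $\lambda\ge0$ and $\mu\in[-1,1]^k$ such that

$$
\begin{cases}
(A+\lambda B(\mu))\overline x+a+\lambda b(\mu)=0 & \text{(first order)},\\
\lambda\big(\tfrac12\overline x^TB(\mu)\overline x+b(\mu)^T\overline x+\beta(\mu)\big)=0 & \text{(complementarity)},\\
A+\lambda B(\mu)\succeq0 & \text{(second order)}.
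\end{cases} \tag{5.1}
$$

**Theorem 5.1** (Characterization of Robust Solutions) *Let $L\subseteq S^{n+1}$ be admissible and contain $J=e_{n+1}e_{n+1}^T$.*

(a) *Suppose there is no crossing pair in $L$ and Slater's condition holds. Let $\overline x$ be robust feasible, with $\widehat A,H_0\in L$. Then $\overline x$ satisfies (5.1) if and only if it is a robust solution and (QP) is regular at $\overline x$.*

(b) *If there is a crossing pair in $L$, there is a problem with these directions and $\widehat A,H_0\in L$ that satisfies Slater's condition and is regular at a robust solution $\overline x$ at which (5.1) fails.*

*Proof* Write $\overline z=(\overline x,1)$, so that $\overline z^T\widehat A\overline z=0$. For robust feasible $\overline x$, conditions (5.1) are equivalent to

$$
\widehat A+\lambda H(\mu)\succeq0. \tag{5.2}
$$

Indeed, (5.1) says that $x\mapsto(x,1)^T(\widehat A+\lambda H(\mu))(x,1)$ has minimum value zero at $\overline x$. This gives (5.2) by homogeneity and continuity. Conversely, (5.2) makes this function nonnegative, while feasibility makes it nonpositive at $\overline x$.

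[Part (a).] Clearly (5.2) implies that $\overline x$ is a robust solution. It implies regularity by Proposition 3.1(b).

Conversely, let $\overline x$ be a robust solution at which (QP) is regular. The set of $z$ with $z^T\widehat Az<0$ and $\max_\mu z^TH(\mu)z<0$ is open and invariant under nonzero scaling. If it were nonempty, it would contain a point $(x,1)$, contradicting optimality.

Theorem 3.2, with both right-hand sides zero, therefore gives $\lambda_1\widehat A+\lambda_2H(\mu)\succeq0$ with $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{0\}$. Slater's condition forces $\lambda_1>0$, and (5.2) follows.

[Part (b).] By Theorem 3.1 and (2.1), there are $Q\in L$ and $X\succeq0$ such that

$$
p(z)=z^TQz+\sum_j|z^TD_jz|\ge0\quad\forall z,\qquad\langle Q,X\rangle+h(X)<0. \tag{5.3}
$$

Adding small positive multiples of the identity to $Q$ and $X$, we may assume that $X\succ0$ and that $p(\cdot,1)$ is coercive. Subtract $(\min_xp(x,1))J$ from $Q$. Then (5.3) still holds, and $p(\overline z)=0$ for some $\overline z=(\overline x,1)$.

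The identity and the two crossing directions are linearly independent, so $\dim L\ge3$. Choose a nonzero $\widehat A\in L$ with $\langle\widehat A,X\rangle=0$ and $\overline z^T\widehat A\overline z=0$. It is indefinite because $X\succ0$. After multiplying it by a large positive number, we have $z_0^T\widehat Az_0>p(z_0)$ for some $z_0=(x_0,1)$.

Let $\widehat A$ define the objective and put $H_0=Q-\widehat A$. Then

$$
z^T\widehat Az+\max_\mu z^TH(\mu)z=p(z)\ge0 .
$$

Hence $x_0$ is a Slater point, $\overline x$ is a robust solution, and (QP) is regular at $\overline x$. If (5.2) held, then $\lambda>0$, since $\widehat A$ is indefinite. But (5.3) would give

$$
\langle\widehat A+\lambda H(\mu),X\rangle\le\lambda\big(\langle Q,X\rangle+h(X)\big)<0,
$$

a contradiction. □

**Corollary 5.1** *Suppose that each parameter perturbs only $b$ and $\beta$, or perturbs only $B$ in a semidefinite direction. Let Slater's condition hold, and let (QP) be regular at a robust feasible point $\overline x$. Then $\overline x$ is a robust solution if and only if it satisfies (5.1).*

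*Proof* As forms in $(x,t)$, directions of the first kind share the factor $t$. A direction of the second kind is semidefinite, so it satisfies the condition of Corollary 3.1 with any other direction. Apply Theorem 5.1 with $L=S^{n+1}$. □

We close by explaining why our regularity condition uses all scenarios. For two independent parameters, [11, Theorem 5.1] imposes convexity only on the objective and two opposite vertices of the parameter rectangle. Flores-Bazán, García and Pérez [7] pointed out a gap in its proof and left open whether the statement is true. It is not.

**Example 5.1** Minimize $-x_1^2$ over $x\in\mathbb R^2$ subject to

$$
\mu\|x\|^2+\delta x_1-6\le0\qquad\forall\,\mu\in[0,1],\ \delta\in[-1,1].
$$

The robust feasible set is $\{x:\|x\|^2+|x_1|\le6\}$. So $\overline x=(2,0)$ is a robust solution, and the origin is a Slater point. The homogenized constraint matrices at $(\mu,\delta)=(0,-1)$ and $(1,1)$ are

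$$
H'=\begin{pmatrix}0&0&-1\\0&0&0\\-1&0&-12\end{pmatrix},\qquad H''=\begin{pmatrix}2&0&1\\0&2&0\\1&0&-12\end{pmatrix}.
$$

Since $H''-2H'\succ0$, Lemma 2.2 shows that the hypothesis of [11, Theorem 5.1] holds.

The first-order condition reads $\lambda(4\mu+\delta)=4$, so $\lambda>0$. Complementarity then forces $\mu=\delta=1$, whence $\lambda=4/5$. The Hessian of the Lagrangian has first diagonal entry $-2/5$, and so (5.1) fails. In agreement with Corollary 5.1, this problem is not regular at $\overline x$ in our sense.
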